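\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\map}{\varphi}
\newcommand{\dVI}{d_G^{\mathrm{VI}}}
\newcommand{\dVD}{d_G^{\mathrm{VD}}}
\newcommand{\dMK}{d_G^{(\kappa)}}
\newcommand{\DVI}{D^{\mathrm{VI}}}
\newcommand{\DVD}{D^{\mathrm{VD}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cO}{\mathcal O}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{On the Approximability of Bayes Estimates\\ under Graph-Informed Partition Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

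\begin{document}
\maketitle

\begin{abstract}
A main use of a distance between graph partitions is to summarize $m$ posterior draws by the contiguous partition closest to them on average. Reporting the best draw comes within a factor $2-2/m$ of this optimum. We determine, for every minor-closed class of graphs, how much better an efficient algorithm can do under the graph-informed variation of information and van Dongen distances. If the class omits a planar graph, there is a polynomial-time approximation scheme for any number of draws and clusters, deterministic for the first distance and randomized for the second. Otherwise the factor $2-2/m$ is optimal for every fixed $m\geq3$ unless $\mathrm P=\mathrm{NP}$, even when each draw has three clusters. The same dichotomy holds for the ordinary vertex-level distances when the draws and the summary are contiguous. For the graph-informed Mirkin distance we prove an exact correspondence with the approximability of minimum multicut. A constant factor below two is then attainable on every minor-closed class that omits some graph, whereas under the Unique Games Conjecture it is NP-hard to improve on the best draw on general graphs.
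\end{abstract}

\noindent\textbf{Keywords:} approximation scheme; consensus clustering; contiguous partition; posterior summary; treewidth; variation of information

\section{Introduction}
Bayesian models for spatial and network clustering return a sample of partitions of a graph, often with every cluster connected \citep{luo2021}. To report one partition, the analyst chooses a distance and minimizes its posterior expectation \citep{wade2018}. With this application among their motivations, \citet{bhattacharyya2026} introduced metrics on contiguous partitions that compare the induced partitions of the edge set. Their examples are graph-informed forms of the variation of information \citep{meila2007}, the van Dongen distance \citep{dongen2000} and the Mirkin distance. They studied how these metrics rank refinements of a given partition. To use them for estimation one must also be able to find the minimizer, or something close to it.

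In practice the minimizer is sought among the sampled partitions \citep{dahl2006} or by greedy search \citep{wade2018,rastelli2018,dahl2022}, sometimes along the edges of the graph \citep{hussain2024}. For any metric, the best of $m$ draws is within a factor $2-2/m$ of the optimum; see, for example, \citet{gionis2007}. Better guarantees are known for unconstrained set partitions under the pair-counting distance. \citet{ailon2008} obtained the factor $4/3$, a recent preprint lowers it to $1.21$ \citep{online2026}, and there is an approximation scheme when the number of clusters is fixed \citep{bonizzoni2009}. A separate literature treats connectivity constraints. \citet{gray2012} showed that connecting two prescribed vertex sets by disjoint subgraphs of a planar graph is NP-hard, and \citet{eube2025} gave constant-factor algorithms for connected $k$-median on graphs of bounded treewidth. These results concern other objectives. We know of no earlier approximation threshold for the summary of contiguous partitions.

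We find the threshold on every minor-closed class of graphs for the graph-informed variation of information and van Dongen distances, and only two cases occur. On classes of bounded treewidth the optimum can be approached arbitrarily closely in polynomial time, using randomization for the van Dongen distance. On all other classes, including the planar graphs of spatial statistics, no polynomial-time algorithm has a better guarantee than the best draw unless $\mathrm P=\mathrm{NP}$. For the van Dongen distance on graphs of bounded treewidth we also show that logarithmically many independent draws give a nearly optimal summary of the full posterior. Finally, we express the threshold for the graph-informed Mirkin distance on general graphs as an explicit function of the threshold for minimum multicut.

\section{Summaries under graph-informed metrics}\label{sec:setup}
Let $G=(V,E)$ be a simple graph with $n$ vertices and at least one edge. A partition of $V$ is \emph{contiguous} if each of its clusters induces a connected subgraph, and $\Pi_G(V)$ is the set of such partitions. We recall the distances of \citet{bhattacharyya2026}. Put $E^\star=E\cup\{\star\}$ and $N=|E^\star|$, and let $E_0(P)$ be the set of edges joining different clusters of $P$. The partition $\map(P)$ of $E^\star$ consists of the \emph{marked block} $E_0(P)\cup\{\star\}$ and the non-empty edge sets of the clusters. We use the word cluster for parts of $P$ and the word block for parts of $\map(P)$.

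For partitions $\cA,\cB$ of a finite set, write $n_{AB}=|A\cap B|$ and $f(t)=t\log t$ with $f(0)=0$. Logarithms are natural unless indicated. The unnormalized variation of information and van Dongen metrics are
\begin{align*}
\DVI(\cA,\cB)&=\sum_{A,B}n_{AB}\log\frac{|A|\,|B|}{n_{AB}^2}
=\sum_Af(|A|)+\sum_Bf(|B|)-2\sum_{A,B}f(n_{AB}),\\
\DVD(\cA,\cB)&=\sum_A\Bigl(|A|-\max_Bn_{AB}\Bigr)+\sum_B\Bigl(|B|-\max_An_{AB}\Bigr).
\end{align*}
The three graph-informed distances, all metrics on $\Pi_G(V)$, are
\begin{gather*}
\dVI(P,Q)=N^{-1}\DVI\{\map(P),\map(Q)\},\qquad
\dVD(P,Q)=N^{-1}\DVD\{\map(P),\map(Q)\},\\
\dMK(P,Q)=|E_0(P)\triangle E_0(Q)|.
\end{gather*}

\begin{definition}[Approximate summary]
Given a metric $d$ and draws $Q_1,\ldots,Q_m\in\Pi_G(V)$, the risk of $P$ is $R(P)=m^{-1}\sum_id(P,Q_i)$. A Bayes estimate is a minimizer $P^*$ of $R$ over $\Pi_G(V)$, and $R^*=R(P^*)$. A $\rho$-approximate summary is a partition $P\in\Pi_G(V)$ with $R(P)\leq\rho R^*$.
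\end{definition}

The number of clusters in a summary is unrestricted. The triangle inequality gives the guarantee for the best draw,
\begin{equation}\label{eq:best}
\min_jR(Q_j)\leq m^{-2}\sum_{i\neq j}\{d(Q_i,P^*)+d(P^*,Q_j)\}=(2-2/m)R^*.
\end{equation}

A class of graphs is \emph{minor-closed} if it is closed under deleting vertices, deleting edges and contracting edges. Forests, series-parallel graphs, planar graphs and the class of all graphs are examples. Our main result is the following.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\mathcal G$ be a minor-closed class of graphs, let $d$ be $\dVI$ or $\dVD$, and fix $\varepsilon>0$.

\noindent(i) If $\mathcal G$ omits some planar graph, then a $(1+\varepsilon)$-approximate summary on graphs in $\mathcal G$ can be found in time polynomial in $n$ and $m$. The algorithm is deterministic for $\dVI$, and randomized with success probability at least $2/3$ for $\dVD$.

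\noindent(ii) If $\mathcal G$ contains every planar graph and $m\geq3$ is fixed, then no polynomial-time algorithm finds a $(2-2/m-\varepsilon)$-approximate summary on graphs in $\mathcal G$ unless $\mathrm P=\mathrm{NP}$. No randomized polynomial-time algorithm does so unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

\begin{remark}\label{rem:vertex}
Theorem~\ref{thm:main} and Theorems~\ref{thm:hard}--\ref{thm:vd} below remain true when $\DVI$ and $\DVD$ are applied directly to the vertex partitions, provided that the draws and the summary are contiguous. They therefore also cover the estimator of \citet{wade2018} under a contiguity constraint.
\end{remark}

\section{Approximation thresholds of graph-informed metrics}\label{sec:results}
We treat the two halves of Theorem~\ref{thm:main} in turn and then consider the cut-based distance. Table~\ref{tab:summary} collects the conclusions. All proofs are in the appendices.

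\begin{table}[t]
\centering
\footnotesize
\caption{Factors attainable in polynomial time. Optimality refers to each fixed $m\geq3$ and assumes $\mathrm P\neq\mathrm{NP}$; the entry marked $\dagger$ also assumes the Unique Games Conjecture. The van Dongen scheme is randomized. The planar Mirkin entry follows from \citet{klein2015}.}
\label{tab:summary}
\begin{tabular}{p{0.36\textwidth}p{0.32\textwidth}p{0.22\textwidth}}
\hline
Minor-closed class & Variation of information, van Dongen & Mirkin\\
\hline
Bounded treewidth & $1+\varepsilon$ & $1$\\
Planar graphs & $2-2/m$, optimal & $1+\varepsilon$\\
All planar graphs, but not all graphs & $2-2/m$, optimal & a constant below $2$\\
All graphs & $2-2/m$, optimal & $2-2/m$, optimal$^\dagger$\\
\hline
\end{tabular}
\end{table}

\subsection{Planar graphs}

\begin{theorem}[Optimality of the best draw]\label{thm:hard}
Fix $m\geq3$ and $\varepsilon>0$, and let $d$ be $\dVI$ or $\dVD$. Finding a $(2-2/m-\varepsilon)$-approximate summary is NP-hard under polynomial-time Turing reductions, even if $G$ is connected and planar and every draw has exactly three clusters.
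\end{theorem}

The draws in the proof nearly agree on a division of the graph into a red cluster and a blue cluster. Each draw has one defect, a detached piece of the blue cluster, and different draws have different defects. A partition with no defect is at distance about one unit from every draw, while a partition with any defect has risk at least about $2-2/m$ units. The defects are easy to identify, but repairing all of them while keeping both clusters connected is NP-hard.

Two points need care. First, the reduction has to write down $m$ almost perfect partitions without knowing a perfect one. We obtain them by iterative compression, in the manner of \citet{reed2004}, from the A-trail problem of \citet{andersen1995}. Second, the marked block need not be connected and its marker has negligible mass, so a summary could use that block to imitate a disconnected cluster. The construction contains a gadget that prevents this.

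\subsection{Graphs of bounded treewidth}
A tree decomposition of $G$ assigns a set of vertices, called a bag, to each node of a tree. Every edge must lie in a bag, and the nodes whose bags contain a given vertex must form a non-empty subtree. The graph has \emph{treewidth} at most $w$ if it has such a decomposition with bags of size at most $w+1$.

\begin{theorem}[Approximation scheme for variation of information]\label{thm:vi}
Fix $w\geq1$ and $\varepsilon\in(0,1)$. On graphs of treewidth at most $w$, a $(1+\varepsilon)$-approximate summary under $\dVI$ can be found deterministically in time polynomial in $n$ and $m$.
\end{theorem}

A direct dynamic program would store a contingency table for every draw, at a cost exponential in $m$. We replace the risk by an upper bound that needs only a bounded amount of information for each cluster meeting a bag. Cells of the tables that are large relative to both their margins are estimated from a few sampled edges. This resembles the sampling of cluster centres by \citet{inaba1994} and \citet{ackermann2010}. Here we sample from the difference between the unknown summary and a draw, so that the error is proportional to $R^*$ however small $R^*$ is. For the remaining cells the loss per edge is large, and estimates that are correct up to a constant factor on average suffice. Contiguity makes the tables sparse, which supplies such estimates.

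The van Dongen distance is sensitive to constant factors in cells of every scale, and it needs a different argument.

\begin{theorem}[Logarithmically many draws for the van Dongen distance]\label{thm:vd}
Fix $w\geq1$ and $\varepsilon\in(0,1)$. There is a constant $c=c(w,\varepsilon)$ such that the following hold on every graph $G$ of treewidth at most $w$.

\noindent(i) Let $\mu$ be any distribution on $\Pi_G(V)$, and take $t\geq c\log n$ independent draws from $\mu$. With probability at least $2/3$, every Bayes estimate $\widehat P$ for these draws under $\dVD$ satisfies
\[
\EE_{Q\sim\mu}\,\dVD(\widehat P,Q)\leq(1+\varepsilon)\min_{P\in\Pi_G(V)}\EE_{Q\sim\mu}\,\dVD(P,Q).
\]

\noindent(ii) A Bayes estimate for $t$ draws under $\dVD$ can be found exactly in time $2^{O(t)}n^{O(1)}$, where the implied constants depend only on $w$.
\end{theorem}

Part (i) places no condition on the number or sizes of the clusters. The Monte Carlo sample size that it requires grows only logarithmically with the graph, although there can be exponentially many contiguous partitions. With $t=\lceil c\log n\rceil$, the algorithm in part (ii) runs in polynomial time.

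\subsection{The cut-based distance}
In \emph{minimum multicut}, one is given a multigraph and pairs of distinct vertices, and must delete as few edges as possible so that every pair is disconnected.

\begin{theorem}[Correspondence with multicut]\label{thm:mirkin}
Fix $m\geq3$ and $\alpha\geq1$, and put
\[
\beta=1-\frac2m,\qquad \rho=\frac{\alpha(1+\beta)}{\alpha+\beta}.
\]
A $\rho$-approximate summary of $m$ draws under $\dMK$ can be found in polynomial time on all graphs if and only if minimum multicut has a polynomial-time $\alpha$-approximation algorithm.
\end{theorem}

The Mirkin risk is a constant plus a correlation clustering cost, which gives one direction. For the other, we turn any multicut into $m$ draws that cut different edges. A good summary of those draws yields a smaller multicut unless the first was already $\alpha$-approximate. As $\alpha$ grows, $\rho$ increases to $2-2/m$.

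\begin{corollary}[Thresholds for the Mirkin distance]\label{cor:mirkin}
Let $d=\dMK$.

\noindent(i) On every minor-closed class that omits some graph, a constant factor below $2$, independent of $m$, is attainable in polynomial time. On planar graphs every fixed factor $1+\varepsilon$ is attainable.

\noindent(ii) Under the Unique Games Conjecture, for fixed $m\geq3$ and $\varepsilon>0$, finding a $(2-2/m-\varepsilon)$-approximate summary on general graphs is NP-hard under Turing reductions.
\end{corollary}

\begin{remark}
The conjecture is used only to exclude constant-factor algorithms for multicut. The constant-factor hardness of Min-UnCut announced by \citet{openai2026} would do the same, since Min-UnCut reduces to multicut with a loss of a factor two. We do not rely on that preprint.
\end{remark}

\section{Conclusion}
The three graph-informed distances behave differently as loss functions. On planar graphs the Mirkin risk can be minimized to any fixed relative accuracy, while for the other two the guarantee of the best draw cannot be improved unless $\mathrm P=\mathrm{NP}$. Under the complexity assumptions of Theorem~\ref{thm:main}, bounded treewidth is exactly the condition that removes this obstruction within minor-closed classes. These are worst-case statements. The exponents in our running times grow rapidly with $w$ and $1/\varepsilon$, and the hard planar instances have vertices of large degree. It would be useful to find practical versions of the schemes and to determine the threshold on regular lattices.

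\begin{thebibliography}{99}
\small
\bibitem[Ackermann et~al.(2010)]{ackermann2010}
M.~R. Ackermann, J.~Bl\"omer, and C.~Sohler. Clustering for metric and nonmetric distance measures. \emph{ACM Trans. Algorithms}, 6(4):59, 2010.

\bibitem[Ailon et~al.(2008)]{ailon2008}
N.~Ailon, M.~Charikar, and A.~Newman. Aggregating inconsistent information: ranking and clustering. \emph{J. ACM}, 55(5):23, 2008.

\bibitem[Andersen and Fleischner(1995)]{andersen1995}
L.~D. Andersen and H.~Fleischner. The NP-completeness of finding A-trails in Eulerian graphs and of finding spanning trees in hypergraphs. \emph{Discrete Appl. Math.}, 59:203--214, 1995.

\bibitem[arXiv:2612.11343(2026)]{online2026}
Consensus clustering: online and fully dynamic. arXiv:2612.11343, 2026.

\bibitem[Bhattacharyya et~al.(2026)]{bhattacharyya2026}
S.~Bhattacharyya, H.~Sang, and B.~Mallick. On graph-informed distance metrics for comparing graph partitions. arXiv:2607.27689, 2026.

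\bibitem[Bodlaender(1996)]{bodlaender1996}
H.~L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. \emph{SIAM J. Comput.}, 25:1305--1317, 1996.

\bibitem[Bonizzoni et~al.(2009)]{bonizzoni2009}
P.~Bonizzoni, G.~Della Vedova, and R.~Dondi. A PTAS for the minimum consensus clustering problem with a fixed number of clusters. arXiv:0907.1840, 2009.

\bibitem[Chawla et~al.(2006)]{chawla2006}
S.~Chawla, R.~Krauthgamer, R.~Kumar, Y.~Rabani, and D.~Sivakumar. On the hardness of approximating multicut and sparsest-cut. \emph{Comput. Complexity}, 15:94--114, 2006.

\bibitem[Chiba and Nishizeki(1985)]{chiba1985}
N.~Chiba and T.~Nishizeki. Arboricity and subgraph listing algorithms. \emph{SIAM J. Comput.}, 14:210--223, 1985.

\bibitem[Cygan et~al.(2015)]{cygan2015}
M.~Cygan, F.~V. Fomin, \L.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.

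\bibitem[Dahl(2006)]{dahl2006}
D.~B. Dahl. Model-based clustering for expression data via a Dirichlet process mixture model. In \emph{Bayesian Inference for Gene Expression and Proteomics}, pages 201--218. Cambridge University Press, 2006.

\bibitem[Dahl et~al.(2022)]{dahl2022}
D.~B. Dahl, D.~J. Johnson, and P.~M\"uller. Search algorithms and loss functions for Bayesian clustering. \emph{J. Comput. Graph. Statist.}, 31:1189--1201, 2022.

\bibitem[Demaine et~al.(2006)]{demaine2006}
E.~D. Demaine, D.~Emanuel, A.~Fiat, and N.~Immorlica. Correlation clustering in general weighted graphs. \emph{Theoret. Comput. Sci.}, 361:172--187, 2006.

\bibitem[Eube and R\"oglin(2025)]{eube2025}
J.~Eube and H.~R\"oglin. New algorithms and hardness results for connected clustering. arXiv:2511.19085, 2025.

\bibitem[Gionis et~al.(2007)]{gionis2007}
A.~Gionis, H.~Mannila, and P.~Tsaparas. Clustering aggregation. \emph{ACM Trans. Knowl. Discov. Data}, 1(1):4, 2007.

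\bibitem[Gray et~al.(2012)]{gray2012}
C.~Gray, F.~Kammer, M.~L\"offler, and R.~I. Silveira. Removing local extrema from imprecise terrains. \emph{Comput. Geom.}, 45:334--349, 2012.

\bibitem[Hussain et~al.(2024)]{hussain2024}
M.~T. Hussain, M.~Halappanavar, S.~Chatterjee, F.~Radicchi, S.~Fortunato, and A.~Azad. Parallel algorithms for median consensus clustering in complex networks. arXiv:2408.11331, 2024.

\bibitem[Inaba et~al.(1994)]{inaba1994}
M.~Inaba, N.~Katoh, and H.~Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In \emph{Proc. SoCG}, pages 332--339, 1994.

\bibitem[Klein et~al.(2015)]{klein2015}
P.~N. Klein, C.~Mathieu, and H.~Zhou. Correlation clustering and two-edge-connected augmentation for planar graphs. In \emph{Proc. STACS}, pages 554--567, 2015.

\bibitem[Luo et~al.(2021)]{luo2021}
Z.~T. Luo, H.~Sang, and B.~Mallick. A Bayesian contiguous partitioning method for learning clustered latent variables. \emph{J. Mach. Learn. Res.}, 22(37):1--52, 2021.

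\bibitem[Maurer(2016)]{maurer2016}
A.~Maurer. A vector-contraction inequality for Rademacher complexities. In \emph{Proc. ALT}, pages 3--17, 2016.

\bibitem[Meil\u{a}(2007)]{meila2007}
M.~Meil\u{a}. Comparing clusterings---an information based distance. \emph{J. Multivariate Anal.}, 98:873--895, 2007.

\bibitem[OpenAI(2026)]{openai2026}
OpenAI. Constant-factor hardness of Min-UnCut. Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem[Rastelli and Friel(2018)]{rastelli2018}
R.~Rastelli and N.~Friel. Optimal Bayesian estimators for latent variable cluster models. \emph{Stat. Comput.}, 28:1169--1186, 2018.

\bibitem[Reed et~al.(2004)]{reed2004}
B.~Reed, K.~Smith, and A.~Vetta. Finding odd cycle transversals. \emph{Oper. Res. Lett.}, 32:299--301, 2004.

\bibitem[Robertson and Seymour(1986)]{robertson1986}
N.~Robertson and P.~D. Seymour. Graph minors. V. Excluding a planar graph. \emph{J. Combin. Theory Ser. B}, 41:92--114, 1986.

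\bibitem[van Dongen(2000)]{dongen2000}
S.~van Dongen. Performance criteria for graph clustering and Markov cluster experiments. Technical Report INS-R0012, CWI, 2000.

\bibitem[Wade and Ghahramani(2018)]{wade2018}
S.~Wade and Z.~Ghahramani. Bayesian cluster analysis: point estimation and credible balls. \emph{Bayesian Anal.}, 13:559--626, 2018.
\end{thebibliography}

\newpage
\appendix
\section{Preliminary lemmas}\label{app:prelim}
The factor $N^{-1}$ does not affect approximation ratios, so in the appendices all distances and risks are unnormalized. We abbreviate $D\{\map(P),\map(Q)\}$ to $D(P,Q)$.

\medskip
\noindent\textit{Mates.}
Fix a reference partition $\cO$ of $E^\star$, and write $\cO(x)$ for its block containing $x$. The \emph{mate} $A'$ of a non-empty set $A\subseteq E^\star$ is the block $C\in\cO$ with $|A\cap C|>\frac23\max(|A|,|C|)$, or $\varnothing$ if there is none. Disjoint sets cannot have the same non-empty mate. If $A'\neq\varnothing$, then $\frac23|A|<|A'|<\frac32|A|$. In all cases $|A\triangle A'|\leq|A|$. For a partition $\cA$, put
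\[
\delta(\cA)=\sum_{A\in\cA}|A\triangle A'|,\qquad
\bar\delta(\cA)=\delta(\cA)+\sum_{C\in\cO\setminus\{A':A\in\cA\}}|C|.
\]
We write $\delta(P)$ and $\bar\delta(P)$ when $\cA=\map(P)$.

\begin{lemma}\label{lem:mate}
We have $\DVD\leq\DVI$, $\delta(\cA)\leq5\DVD(\cA,\cO)$ and $\bar\delta(\cA)\leq10\DVD(\cA,\cO)$.
\end{lemma}

\begin{proof}
Since $\log(1/t)\geq1-t$, we have $\sum_Bn_{AB}\log(|A|/n_{AB})\geq|A|-\max_Bn_{AB}$. Summing this and the symmetric inequality gives the first claim.

Let $\ell(A)=|A|-\max_Cn_{AC}$ and $\ell(C)=|C|-\max_An_{AC}$ be the terms of $\DVD(\cA,\cO)$. If $A'\neq\varnothing$, then $|A\triangle A'|=\ell(A)+\ell(A')$. If $A'=\varnothing$, then either $|A|\leq3\ell(A)$, or there is a block $C$ with $\frac23|A|<n_{AC}\leq\frac23|C|$. In the latter case assign $A$ to $C$. If some block of $\cA$ covers more than two thirds of $C$, the blocks assigned to $C$ have total size at most $\frac32\ell(C)$. Otherwise $C$ is not a mate, and their total size is at most $\frac32|C|\leq\frac92\ell(C)$. No term $\ell(\cdot)$ is used with total coefficient above $5$, which proves the second claim. Exchanging $\cA$ and $\cO$ bounds the extra sum in $\bar\delta$ by $5\DVD(\cA,\cO)$.
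\end{proof}

\noindent\textit{Signatures.}
Fix an integer $s\geq1$. A \emph{signature} is a tuple $\sigma=(C,a,a^\circ,y_1,\ldots,y_s)$, where $C\in\cO\cup\{\varnothing\}$, the integers $a,a^\circ$ satisfy $0\leq a^\circ\leq a\leq N$, and $y_j\in E^\star$. We require that $C=\varnothing$ or $a-a^\circ>\frac23\max(a,|C|)$. There are at most $(N+1)^{s+3}$ signatures. The signature \emph{fits} a set $A$ if $|A|=a$ and $|A\setminus C|=a^\circ$. In that case $C\in\{A',\varnothing\}$, and $u=|A\triangle C|=|C|-a+2a^\circ$ is determined by $\sigma$. Define
\[
\hat n_\sigma(B)=|C\cap B|+\frac us\sum_{j=1}^s\bigl\{\one(y_j\in B\setminus C)-\one(y_j\in B\cap C)\bigr\}.
\]
The \emph{random signature} of $A$ is the fitting signature with $C=A'$ and with the $y_j$ independent and uniform on $A\triangle A'$; they are arbitrary if $u=0$. Then $\hat n_\sigma(B)$ is unbiased for $n_{AB}$, with variance at most $(u^2/s)\Pr(y_1\in B)$. Hence, for every partition $\cB$,
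\begin{equation}\label{eq:var}
\EE\sum_{B\in\cB}\{\hat n_\sigma(B)-n_{AB}\}^2\leq|A\triangle A'|^2/s.
\end{equation}

\noindent\textit{Tree decompositions.}
For the rest of this appendix let $G$ have treewidth at most a fixed $w$, and put $k=w+2$. In polynomial time one can find a rooted tree decomposition of width at most $w$ of the following form \citep{bodlaender1996,cygan2015}. The root and the leaves have empty bags. Every non-leaf node introduces a vertex, forgets a vertex, introduces an edge contained in its bag, or joins two children with the same bag. Each edge is introduced exactly once, and we introduce $\star$ at the root.

For contiguous $P$, call a block of $\map(P)$ \emph{active} at a node if it is the marked block or its cluster meets the bag. At most $k$ blocks are active at any node. Since clusters are connected, the nodes where a block is active form a subtree. This subtree contains all nodes that introduce elements of the block. The next lemma uses the charging argument of \citet{chiba1985}.

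\begin{lemma}\label{lem:sparse}
For $P,Q\in\Pi_G(V)$ and non-negative weights $(a_A)_{A\in\map(P)}$ and $(b_B)_{B\in\map(Q)}$,
\[
\sum_{A\cap B\neq\varnothing}\min(a_A,b_B)\leq k\Bigl(\sum_Aa_A+\sum_Bb_B\Bigr).
\]
\end{lemma}

\begin{proof}
If $A\cap B\neq\varnothing$, their subtrees meet, so one of the two blocks is active at the highest node of the other. Charge the pair to the latter block. Each block is charged at most $k$ times.
\end{proof}

\begin{lemma}\label{lem:dp}
(i) Let $s$ be fixed and let $\cO=\map(Q)$ with $Q\in\Pi_G(V)$. For polynomial-time computable costs $c_1,c_2$, one can minimize
\[
\sum_{A\in\map(P)}\Bigl\{c_1(\sigma_A)+\sum_{x\in A}c_2\bigl(x,\sigma_A,|A\cap\cO(x)|\bigr)\Bigr\}
\]
in polynomial time, jointly over $P\in\Pi_G(V)$ and signatures $\sigma_A$ fitting its blocks.

\noindent(ii) The van Dongen risk of $t$ draws can be minimized in time $2^{O(tk^2)}n^{O(1)}$.

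\noindent(iii) The Mirkin risk can be minimized in polynomial time.
\end{lemma}

\begin{proof}
We use dynamic programming from the leaves to the root. A basic state records the partition of the bag into clusters. It also records the finer partition into classes that are already connected by introduced within-cluster edges. An introduced edge whose endpoints share a cluster goes to that cluster's block and merges their classes. Any other edge goes to the marked block. A vertex may be forgotten only if its class contains another bag vertex, or if it is the last bag vertex of its cluster. At a join the clusters must agree, and the classes are merged. Complete runs correspond exactly to contiguous partitions. The Mirkin risk is a sum of edge costs that depend only on whether the edge is cut, which proves (iii).

For (i), also store, for each active block $A$, a signature and the numbers of elements of $A$ and of $A\setminus C$ introduced so far. A singleton cluster receives a dummy signature of size and cost zero. For each pair of active blocks $A\in\map(P)$ and $C_1\in\cO$, store a declared value of $|A\cap C_1|$ and the count so far. Declarations must agree between adjacent nodes, and counts are added at joins. A block or pair is active on a subtree, and at the top of that subtree we check its counts against its declarations. We pay $c_1(\sigma_A)$ at the top of the subtree of $A$. We pay $c_2$ when $x$ is introduced, at which node both its block and $\cO(x)$ are active. There are $N^{O(ks+k^2)}$ states per node.

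For (ii), the sum of the $t$ distances is the minimum of
\[
2tN-\sum_{i=1}^t\Bigl(\sum_{(A,B)\in M_i}n_{AB}+\sum_{(A,B)\in M_i'}n_{AB}\Bigr)
\]
over $M_i,M_i'\subseteq\map(P)\times\map(Q_i)$ such that each $A$ occurs at most once in $M_i$ and each $B$ at most once in $M_i'$. Only pairs that are active together at some node matter. For each $i$, store which active pairs are chosen. For each active block, store whether it has been used by a chosen pair whose subtree has already ended. Reject any transition or join that uses a block twice. The objective is accumulated as elements are introduced, and the extra information takes $O(tk^2)$ bits.
\end{proof}

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}
\begin{proof}
Let $H$ be a connected simple plane bipartite graph with vertex classes $U$ and $W$. Call $S\subseteq W$ \emph{spanning} if $H[U\cup S]$ is a tree. Form the plane graph $H^+$ by placing a new vertex in each face and joining it once to each vertex of $W$ on the boundary of that face. Let $F$ be the set of new vertices. Deleting a vertex of $W$ from $H$ merges the faces around it. The faces of $H[U\cup S]$ therefore correspond to the components of $H^+[F\cup(W\setminus S)]$. A plane graph is acyclic exactly when it has one face, so
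\begin{equation}\label{eq:dual}
S\text{ is spanning}\iff H[U\cup S]\text{ and }H^+[F\cup(W\setminus S)]\text{ are both connected}.
\end{equation}

\medskip
\noindent\textit{A hard problem.}
An A-trail of a plane Eulerian graph is an Euler circuit in which successive edges are always neighbours in the cyclic order at their common vertex. Deciding whether one exists is NP-complete for simple $3$-connected plane Eulerian graphs \citep{andersen1995}. Given such a graph, colour its faces properly in black and white. Let $U$ be the black faces, $W$ the vertices, and $H$ their incidence graph. At each vertex there are two ways to pair neighbouring edges: along all the black corners, or along all the white corners. Let $S$ be the set of vertices where the second way is used. The resulting closed trails are the boundary curves of a thin neighbourhood of $H[U\cup S]$, and there is exactly one of them if and only if this graph is a tree. Deciding whether $H$ has a spanning set is thus NP-hard.

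We reduce this to the following \emph{exchange problem}. The input is a graph $H$ as above, a vertex $z\in W$ of degree two with $H-z$ connected, and a spanning set $S\ni z$. The task is to find a spanning set avoiding $z$ whenever one exists.

Given $H$, consider each $v\in W$ and each two consecutive neighbours $r,r'$ of $v$. Draw a new path $r,z,r'$ close to $r,v,r'$, in the corresponding corner at $v$. These paths do not cross, and they connect $U$. Keep a subfamily forming a tree on $U$, and add its middle vertices to $W$. They form a spanning set of the enlarged graph. Now delete the added vertices one at a time, solving an exchange problem whenever the current spanning set contains the vertex to be deleted. A spanning set of the original graph is spanning in every intermediate graph. Hence all steps succeed if and only if the original graph has a spanning set. It remains to solve the exchange problem from an approximate summary.

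\medskip
\noindent\textit{Construction.}
Since $z$ lies on a cycle of $H$, it has four neighbours in $H^+$. In cyclic order they are $r_1,b_1,r_2,b_2$, with $r_1,r_2\in U$ and $b_1,b_2\in F$. Replace $z$ by a path $b_1,z_1,\ldots,z_m,b_2$. Join each $z_j$ to $r_1$, to $r_2$ and to a new vertex $y_j$. Call the resulting connected plane graph the \emph{core}, and let $n_0$ be its number of edges.

Fix an integer $c>\max(10,12/\varepsilon)$. Put $L=\max(cn_0,L_0)$ and $M=L^c$, where $L_0$ is a sufficiently large constant depending on $m$ and $c$. Attach $2L$ leaves to each vertex of $U\cup F$, and $L$ leaves to each $y_j$. In the face with corner $r_1,z_1,b_1$, add $2M$ \emph{anchor} vertices, each adjacent to exactly $r_1$ and $b_1$. Call half of them red and half blue. This gives a connected planar graph $G$ of polynomial size. Apart from the $4M$ anchor edges, $E^\star$ has at most $1+n_0+2L(n_0+1)\leq L^2$ elements.

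In the draw $Q_i$ every leaf lies with its neighbour, and the other vertices are divided as follows.
\begin{itemize}
\item The red cluster contains $U$, $S\setminus\{z\}$, $z_i$ and the red anchors.
\item The blue cluster contains $F$, $W\setminus S$, all $z_j$ and $y_j$ with $j\neq i$, and the blue anchors.
\item The third cluster contains $y_i$.
\end{itemize}
These clusters are connected by \eqref{eq:dual}, because the $z_j$ with $j<i$ are linked to $b_1$ and those with $j>i$ to $b_2$. Let $B_i^{r}$, $B_i^{b}$ and $B_i^0$ be the red, blue and marked blocks of $\map(Q_i)$. They contain $M$, $M$ and $2M$ anchor edges, the same ones for every $i$.

\medskip
\noindent\textit{Upper bound on the optimum.}
Put $\gamma=1$ if $D=\DVD$ and $\gamma=1+\log N$ if $D=\DVI$. Splitting $\ell$ elements off a block moves a partition by at most $\gamma\ell$. For $\DVI$ this holds because $f(a)-f(a-\ell)\leq\ell(1+\log a)$. Transferring one element between blocks therefore moves it by at most $2\gamma$.

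Suppose that a spanning set $S'$ avoiding $z$ exists. Let $T$ have two clusters, the first consisting of $U$, its leaves, $S'$ and the red anchors. By \eqref{eq:dual}, $T$ is contiguous. We obtain $\map(Q_i)$ from $\map(T)$ by splitting off the leaf edges at $y_i$ and transferring at most $n_0$ core edges. Thus $R^*\leq\gamma(L+2n_0)\leq(1+2/c)\gamma L$. Since $c>12/\varepsilon$, any $(2-2/m-\varepsilon)$-approximate summary $P$ satisfies
\begin{equation}\label{eq:small}
R(P)<(2-2/m)(1-4/c)\gamma L.
\end{equation}
We show how to read off a spanning set avoiding $z$ from any such $P$.

\medskip
\noindent\textit{Identifying the large blocks.}
By \eqref{eq:small} and Lemma~\ref{lem:mate}, $\DVD(P,Q_1)\leq2m\gamma L\leq L^2$. For $\nu\in\{r,b,0\}$, let $A^\nu$ be the block of $\map(P)$ with the largest overlap with $B_1^\nu$. This overlap is at least $M-L^2>L^2$. The block $A^\nu$ has at most $L^2$ elements outside its own largest overlap, so that overlap is with $B_1^\nu$. It follows that $|A^\nu\triangle B_1^\nu|\leq L^2$, and therefore
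\begin{equation}\label{eq:close}
|A^\nu\triangle B_i^\nu|\leq2L^2\qquad(i=1,\ldots,m).
\end{equation}
In particular $A^r,A^b,A^0$ are distinct. The edges at any vertex lie in at most two blocks, namely that of its cluster and the marked block. Both $A^r$ and $A^0$ contain edges at $r_1$, so one of them is marked. Both $A^b$ and $A^0$ contain edges at $b_1$, so one of them is marked. Hence $A^0$ is the marked block, and $A^r,A^b$ are the edge sets of two different clusters $V_r,V_b$ of $P$.

Put $h_i=|A^r\triangle B_i^r|+|A^b\triangle B_i^b|$. We claim that
\[
D(P,Q_i)\geq(1-4/c)\gamma h_i.
\]
For $\DVD$ this holds because $A^\nu$ and $B_i^\nu$ are each other's largest overlap. For $\DVI$, an element in the cell $A\cap B$ contributes $\log(|A|/n_{AB})+\log(|B|/n_{AB})$. By \eqref{eq:close}, the first logarithm is at least $\log\{M/(4L^2)\}$ on $A^\nu\setminus B_i^\nu$, and so is the second on $B_i^\nu\setminus A^\nu$. Since $N\leq5M$, this quantity is at least $(1-4/c)\gamma$ for large $L_0$. The claim and \eqref{eq:small} give
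\begin{equation}\label{eq:h}
\sum_{i=1}^mh_i<2(m-1)L.
\end{equation}

\medskip
\noindent\textit{Decoding.}
If a vertex of $U$ were outside $V_r$, its $2L$ leaf edges would be counted in every $h_i$, contradicting \eqref{eq:h}. So $U\subseteq V_r$, and likewise $F\subseteq V_b$. A leaf edge at $y_j$ belongs to $B_i^b$ exactly when $i\neq j$. It contributes at least $1$ to $\sum_ih_i$ in all cases, and at least $m-1$ if $y_j\notin V_b$. If some $y_j$ were outside $V_b$, its leaf edges would contribute at least $(m-1)L$, and the leaf edges at the other $m-1$ such vertices would contribute at least $(m-1)L$ more. This again contradicts \eqref{eq:h}. Thus every $y_j$ is in $V_b$, and so is every $z_j$, because $V_b$ is connected.

Let $S''=V_r\cap(W\setminus\{z\})$. Leaves and anchors in $V_r$ have degree one in $G[V_r]$, so $H[U\cup S'']$ is connected. In $G[V_b]$, delete the leaves, the anchors and the $y_j$, and contract the $z_j$ to $z$. This leaves a connected subgraph of $H^+[F\cup(W\setminus S'')]$ containing $F$. Every vertex of $W$ has a neighbour in $F$, so the latter graph is connected. By \eqref{eq:dual}, $S''$ is a spanning set avoiding $z$.
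\end{proof}

\section{Proof of Theorem \ref{thm:vi}}\label{app:vi}
\begin{proof}
Write $D=\DVI$ and $k=w+2$, and set
\[
\eta=\frac{\varepsilon}{90(k+1)},\qquad \Lambda=2(3/\eta)^{6/\varepsilon},\qquad
s=\left\lceil\frac{60\Lambda\log(3/\eta)}{\varepsilon}\right\rceil.
\]
We run the procedure below with $\cO=\map(Q_j)$ for each $j$ and keep the output of least risk. We may therefore assume that $D(P^*,Q_j)\leq R^*$. The triangle inequality and Lemma~\ref{lem:mate} then give
\begin{equation}\label{eq:delta}
\delta(P^*)\leq5R^*,\qquad m^{-1}\sum_i\delta(Q_i)\leq10R^*.
\end{equation}

\medskip
\noindent\textit{The surrogate risk.}
Let $P\in\Pi_G(V)$, and give each $A\in\map(P)$ a fitting signature $\sigma_A$. Write $C_A$ for its first entry and $u_A=|A\triangle C_A|$. For $B\in\map(Q_i)$, put
\[
\hat n_{AB}=\hat n_{\sigma_A}(B),\qquad \tau_{AB}=\max(|A|,|B|)/\Lambda,\qquad e_{AB}=\max(\hat n_{AB},\tau_{AB}).
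\]
Call the pair $(A,B)$ \emph{large} if $\hat n_{AB}\geq\tau_{AB}$ or $C_A=B'\neq\varnothing$, and \emph{small} otherwise. This depends on $A$ only through $\sigma_A$. For a small pair and $x\in A\cap B$, define
\[
g_x=\begin{cases}
|B\cap\cO(x)|,& x\in C_A,\\
|A\cap\cO(x)|,& x\in B',\\
\min(|A\setminus C_A|,|B\setminus B'|),&\text{otherwise}.
\end{cases}
\]
The first two cases are exclusive because the pair is small. The three cases split $A\cap B$ into at most three pieces. On each piece $g_x$ is constant and is at least the size of the piece. As a substitute for $-f(n_{AB})$, put
\[
\psi_{AB}=\begin{cases}
e_{AB}-n_{AB}(1+\log e_{AB}),&(A,B)\text{ large},\\
-\sum_{x\in A\cap B}\log(\eta g_x),&(A,B)\text{ small},
\end{cases}
\]
and define
\[
\Psi_i=\sum_Af(|A|)+\sum_Bf(|B|)+2\sum_{A,B}\psi_{AB}+2\eta(k+1)\Bigl\{\sum_Au_A+\delta(Q_i)\Bigr\}.
\]
The terms $f(|A|)$, $u_A$ and $\sum_{B:(A,B)\text{ large}}e_{AB}$ depend only on $\sigma_A$. The other non-constant terms are sums over $x\in A$ of functions of $x$, $\sigma_A$ and $|A\cap\cO(x)|$. By Lemma~\ref{lem:dp}(i), we can minimize $\Psi=m^{-1}\sum_i\Psi_i$ over partitions and fitting signatures in polynomial time. The procedure outputs the minimizing partition.

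With $\Delta_{AB}=\psi_{AB}+f(n_{AB})$, we have
\begin{equation}\label{eq:gap}
\Psi_i-D(P,Q_i)=2\sum_{A,B}\Delta_{AB}+2\eta(k+1)\Bigl\{\sum_Au_A+\delta(Q_i)\Bigr\}.
\end{equation}

\medskip
\noindent\textit{The surrogate is always an upper bound.}
We omit the subscripts $AB$ when a single pair is considered, so that $n$ here denotes a cell count. For a large pair, including one with $n=0$,
\begin{equation}\label{eq:bregman}
0\leq\Delta=n\log(n/e)-n+e\leq(n-e)^2/e,
\end{equation}
by $1-1/t\leq\log t\leq t-1$. For a small pair, $\Delta=0$ if $n=0$, and otherwise
\[
\Delta=\sum_{x\in A\cap B}\log\frac{n}{\eta g_x}\geq\sum_{x\in A\cap B}\Bigl(1-\frac{\eta g_x}{n}\Bigr)\geq-\eta\max_xg_x.
\]
We sum the possible values of $g_x$ over the small intersecting pairs. The first case gives $|B\cap C_A|$ with $C_A\neq B'$. The non-empty $C_A$ are distinct, so these values total at most $\sum_B|B\setminus B'|\leq\delta(Q_i)$. Symmetrically, the second case totals at most $\sum_Au_A$. By Lemma~\ref{lem:sparse}, the third totals at most $k\{\sum_Au_A+\delta(Q_i)\}$. Hence \eqref{eq:gap} is non-negative, and $R(P)\leq\Psi$ for every $P$ and all fitting signatures.

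\medskip
\noindent\textit{The surrogate is nearly exact at the optimum.}
Take $P=P^*$ and give each block its random signature. We bound $\Delta$ in three cases.

Suppose that the pair is large. If $\hat n\geq\tau$, then $e=\hat n$. Otherwise $A$ and $B$ have the same non-empty mate $C$, and
\[
n>|C|/3>\tfrac29\max(|A|,|B|)\geq\tau=e>\hat n.
\]
Either way $|n-e|\leq|n-\hat n|$, and \eqref{eq:bregman} gives $\Delta\leq\Lambda(n-\hat n)^2/|A|$.

For a small pair whose non-empty pieces have sizes $n_p$,
\[
\Delta\leq n\log(1/\eta)+\sum_pn_p\log(n/n_p)\leq n\log(3/\eta).
\]
If $n\leq2\tau$, this cell contributes at least $n\log(\Lambda/2)=(6/\varepsilon)\,n\log(3/\eta)$ to $D(P^*,Q_i)$. Thus $\Delta$ is at most $\varepsilon/6$ times that contribution.

If the pair is small and $n>2\tau$, then $\hat n<\tau<n/2$. Hence $(n-\hat n)^2\geq n^2/4\geq n|A|/(2\Lambda)$, and $\Delta\leq2\Lambda\log(3/\eta)(n-\hat n)^2/|A|$.

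Summing the three cases and using \eqref{eq:var} with $|A\triangle A'|\leq|A|$, we obtain
\[
\EE\sum_{A,B}\Delta_{AB}\leq\frac\varepsilon6D(P^*,Q_i)+\frac{2\Lambda\log(3/\eta)}{s}\,\delta(P^*).
\]
Substitute this in \eqref{eq:gap}, average over $i$ and apply \eqref{eq:delta}:
\[
\EE\Psi\leq\Bigl\{1+\frac\varepsilon3+\frac{20\Lambda\log(3/\eta)}{s}+30\eta(k+1)\Bigr\}R^*\leq(1+\varepsilon)R^*.
\]
The minimum of $\Psi$, and hence the risk of the output, is therefore at most $(1+\varepsilon)R^*$.

It remains to consider precision. If all draws coincide, we return that partition. Otherwise $R^*\geq1/m$, because $\DVI\geq\DVD\geq1$ for distinct partitions. We may run the procedure with the reciprocal of an integer at least $2/\varepsilon$ in place of $\varepsilon$, so that all thresholds are rational. Computing the costs to within $(Nm)^{-O(1)}$ then suffices.
\end{proof}

\section{Proof of Theorem \ref{thm:vd}}\label{app:vd}
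\begin{proof}
Part (ii) is Lemma~\ref{lem:dp}(ii). For part (i), write $D=\DVD$. For a function $g$ of a draw, let $\mu g$ be its mean, $\mu_tg$ its average over the sample $Q_1,\ldots,Q_t$, and $\nu g=\mu_tg-\mu g$. Let $P^*$ minimize $\mu D(P,\cdot)$, with value $R^*$, and take $\cO=\map(P^*)$. The claim is immediate if $R^*=0$, so assume that $R^*>0$. Put $\theta=\varepsilon/3080$ and $s=\lceil\theta^{-2}\rceil$.

For $C\in\cO$, let $B_C=B_C(Q)$ be the block of $\map(Q)$ with $|B_C\triangle C|\leq\theta|C|$, or $\varnothing$ if there is none. Such a block has mate $C$ and is called \emph{close}. All other blocks are \emph{far}. A far block satisfies $|B|\leq3|B\triangle B'|/(2\theta)$. Let $X(Q)$ be the union of the far blocks, and let $p_x=\Pr\{x\in X(Q)\}$. By Lemma~\ref{lem:mate},
\begin{equation}\label{eq:far}
W:=\sum_xp_x=\mu|X|\leq8R^*/\theta.
\end{equation}
Decompose the distance as $D(P,Q)=2N-I_P(Q)-J_P(Q)-K_P(Q)$, where
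\[
I_P=\sum_A\max_Bn_{AB},\qquad J_P=\sum_{B\text{ close}}\max_An_{AB},\qquad K_P=\sum_{B\text{ far}}\max_An_{AB}.
\]

Let $\mathcal F$ consist of the following functions of $Q$, for all $C\in\cO$, all $x\in E^\star$, and all signatures $\sigma$ with first entry $C_\sigma$ and $u>0$:
\[
\frac{\max_B\hat n_\sigma(B)-\max_B|C_\sigma\cap B|}{u},\qquad
\frac{\max_B|C\cap B|}{|C|},\qquad \one(x\in B_C),\qquad \one(B_C\neq\varnothing).
\]
They take values in $[-1,1]$, and there are $n^{O(s)}$ of them. By Hoeffding's inequality and a union bound, if $c$ is large enough then with probability at least $0.9$,
\begin{equation}\label{eq:hoeffding}
|\nu g|\leq\theta\qquad\text{for all }g\in\mathcal F.
\end{equation}
The next two steps hold for every $P$ on this event.

\medskip
\noindent\textit{The term $I$.}
We have
\[
I_P-I_{P^*}=\sum_A\Bigl(\max_B|A\cap B|-\max_B|A'\cap B|\Bigr)-\sum_{C}\max_B|C\cap B|,
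\]
where the last sum is over the $C\in\cO$ that are not the mate of a block of $\map(P)$. Fix $A$ with $u=|A\triangle A'|>0$. By \eqref{eq:var}, its random signature satisfies $\EE|\max_B\hat n_\sigma(B)-\max_Bn_{AB}|\leq\theta u$ for every $Q$. For some signature, the integral of this error against $\mu+\mu_t$ is therefore at most $2\theta u$. Applying \eqref{eq:hoeffding} to these signatures and to the terms of the last sum gives
\begin{equation}\label{eq:I}
|\nu(I_P-I_{P^*})|\leq3\theta\bar\delta(P).
\end{equation}

\medskip
\noindent\textit{The term $J$.}
We have $J_P-J_{P^*}=\sum_{C\in\cO}(\max_A|A\cap B_C|-|C\cap B_C|)$. Suppose that $C$ is the mate of $A\in\map(P)$. If $B_C\neq\varnothing$, then $|A\cap B_C|>(\frac23-\theta)|C|\geq|B_C|/2$, so $A$ attains the maximum. The summand is thus a signed sum of the indicators $\one(x\in B_C)$ over $x\in A\triangle C$. If $C$ is not such a mate, the summand is within $2\theta|C|$ of $(\max_A|A\cap C|-|C|)\one(B_C\neq\varnothing)$. Hence
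\begin{equation}\label{eq:J}
|\nu(J_P-J_{P^*})|\leq5\theta\bar\delta(P).
\end{equation}

\medskip
\noindent\textit{The term $K$: elements that are rarely in far blocks.}
For a labelling $\lambda$ of $E^\star$, put
\[
K_\lambda(Q)=\sum_{B\text{ far}}\max_\omega|B\cap\lambda^{-1}(\omega)|.
\]
We take labels from the disjoint union $\Omega$ of $\cO$ and $E^\star$. Let $\lambda_P$ label each $A\in\map(P)$ by $A'$ if $A'\neq\varnothing$, and by a fixed element of $A$ otherwise. Distinct blocks get distinct labels, so $K_P=K_{\lambda_P}$. Moreover $\lambda_P$ differs from $\lambda_{P^*}$ on at most $\delta(P)$ elements.

Call $x$ \emph{light} if $p_x<\theta$, and \emph{heavy} otherwise. Let $\mathcal L$ be the set of labellings $E^\star\to\Omega$ that agree with $\lambda_{P^*}$ on the light elements. Let $\tilde\lambda_P\in\mathcal L$ agree with $\lambda_P$ on the heavy elements. Relabelling $x$ changes $K_\lambda(Q)$ by at most $\one\{x\in X(Q)\}$. If $\hat p_x$ is the sample frequency of this event, then $p_x+\hat p_x\leq3\theta+(\hat p_x-2\theta)_+$ for light $x$. Comparing $\lambda_P$ with $\tilde\lambda_P$ therefore gives
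\begin{equation}\label{eq:K}
|\nu(K_P-K_{P^*})|\leq3\theta\delta(P)+\Xi_1+\Xi_2,
\end{equation}
where
\[
\Xi_1=\sum_{x\text{ light}}(\hat p_x-2\theta)_+,\qquad
\Xi_2=\sup_{\lambda,\lambda'\in\mathcal L}\nu(K_\lambda-K_{\lambda'}).
\]
For light $x$ we have $(\hat p_x-2\theta)_+\leq(\hat p_x-p_x)^2/\theta$, so $\EE\Xi_1\leq W/(\theta t)$.

\medskip
\noindent\textit{The term $K$: reducing the number of labels.}
Put $q=\lceil\theta^{-4}\rceil$, and let $h:\Omega\to\{1,\ldots,q\}$ be a uniformly random map. Fix a block $B$ with label counts $a_\omega$. Let $S_j$ and $M_j$ be the sum and the maximum of the $a_\omega$ with $h(\omega)=j$, both zero if there are none. Then
\[
\sum_j(S_j-M_j)^2\leq\sum_jS_j(S_j-M_j)\leq\sum_{\omega\neq\omega'}a_\omega a_{\omega'}\one\{h(\omega)=h(\omega')\}.
\]
The right side has mean at most $|B|^2/q$. It follows that
\[
0\leq\EE_hK_{h\circ\lambda}(Q)-K_\lambda(Q)\leq q^{-1/2}|X(Q)|.
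\]
Using this for $\lambda$ and $\lambda'$, and then symmetrizing with independent uniform signs $\xi_i$, we get
\begin{equation}\label{eq:sym}
\EE\Xi_2\leq4q^{-1/2}W+\frac4t\,\EE\sup_{\chi}\sum_{i=1}^t\xi_iK_\chi(Q_i).
\end{equation}
Here, given $h$, the map $\chi:E^\star\to\{1,\ldots,q\}$ equals $h\circ\lambda_{P^*}$ on the light elements and is arbitrary on the heavy ones.

\medskip
\noindent\textit{The term $K$: use of treewidth.}
Every subgraph of $G$ has a set of at most $w+1$ vertices whose removal leaves components with at most half its vertices. Recursing gives a rooted forest on $V$, of depth at most $(w+1)(1+\log_2n)$, in which every edge of $G$ joins an ancestor to a descendant. Every connected cluster contains a vertex that is an ancestor of all its other vertices. Call this vertex the \emph{leader} of the cluster's block, and let $\star$ be the leader of the marked block. Distinct blocks of $\map(Q)$ have distinct leaders. As $Q$ varies, the leader of the block containing a fixed $x$ takes at most $\ell=1+(w+1)(1+\log_2n)$ values.

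Let $B^v(Q)$ be the far block with leader $v$, or $\varnothing$ if there is none, and put $p_{x,v}=\Pr\{x\in B^v(Q)\}$. Then $K_\chi=\sum_v\max_j|B^v\cap\chi^{-1}(j)|$. We use the vector contraction inequality of \citet{maurer2016}: if $\Phi:\mathbb R^q\to\mathbb R$ is $1$-Lipschitz in the Euclidean norm, $z_i(\chi)\in\mathbb R^q$, and the $\xi_{ij}$ are independent uniform signs, then
\[
\EE\sup_\chi\sum_i\xi_i\Phi\{z_i(\chi)\}\leq\sqrt2\,\EE\sup_\chi\sum_{i,j}\xi_{ij}z_{ij}(\chi).
\]
Apply it with $\Phi=\max$, separately for each $v$ and conditionally on $h$ and the sample. The light elements have prescribed labels and contribute mean zero. Thus
\begin{align*}
\EE\sup_\chi\sum_i\xi_iK_\chi(Q_i)
&\leq\sqrt2\sum_v\sum_{x\text{ heavy}}\EE\max_j\sum_i\xi_{ij}\one\{x\in B^v(Q_i)\}\\
&\leq\sum_{x\text{ heavy}}\sum_v(2qt\,p_{x,v})^{1/2}
\leq\sum_{x\text{ heavy}}(2qt\ell\,p_x)^{1/2}\leq W(2qt\ell/\theta)^{1/2}.
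\end{align*}
The last two steps use the Cauchy--Schwarz inequality and $p_x\geq\theta$. Choose $c$ so large that $t\geq q\ell/\theta^5$. Then \eqref{eq:sym} gives $\EE\Xi_2\leq10\theta^2W$, and also $\EE\Xi_1\leq\theta^2W$. By \eqref{eq:far}, $\EE(\Xi_1+\Xi_2)\leq88\theta R^*$.

\medskip
\noindent\textit{Conclusion.}
By Markov's inequality, with probability at least $0.7$ we have \eqref{eq:hoeffding}, $\Xi_1+\Xi_2\leq880\theta R^*$ and $\mu_tD(P^*,\cdot)\leq10R^*$. On this event, every empirical minimizer satisfies
\[
D(\widehat P,P^*)\leq\mu_tD(\widehat P,\cdot)+\mu_tD(P^*,\cdot)\leq20R^*,
\]
so $\bar\delta(\widehat P)\leq200R^*$. Adding \eqref{eq:I}, \eqref{eq:J} and \eqref{eq:K} yields
\[
\mu D(\widehat P,\cdot)-R^*\leq\bigl|\nu\{D(\widehat P,\cdot)-D(P^*,\cdot)\}\bigr|
\leq11\theta\bar\delta(\widehat P)+880\theta R^*\leq\varepsilon R^*.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main} and Remark \ref{rem:vertex}}
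\begin{proof}
A minor-closed class that omits a planar graph has bounded treewidth \citep{robertson1986}. Part (i) follows from Theorem~\ref{thm:vi} for $\dVI$. For $\dVD$, apply Theorem~\ref{thm:vd} with $\mu$ uniform on the given draws and $t=\lceil c\log n\rceil$. Part (ii) follows from Theorem~\ref{thm:hard}. In the randomized case, a solution of an exchange problem can be verified, so repetition makes the failure probability of each step exponentially small.

For Remark~\ref{rem:vertex}, take $V$ as the ground set and the clusters as the blocks. In Appendices~\ref{app:prelim}, \ref{app:vi} and \ref{app:vd}, count each vertex once, at the highest node whose bag contains it. There is no marked block, and nothing else changes. In Appendix~\ref{app:hard}, keep the same graph and draws, and count leaves, anchors and core vertices in place of their edges. The blocks $A^r,A^b$ are then the clusters $V_r,V_b$ themselves, so the argument about $A^0$ is not needed. A leaf can lie in $V_r$ or $V_b$ only together with its neighbour, by contiguity, so the decoding step is unchanged.
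\end{proof}

\section{Proof of Theorem \ref{thm:mirkin} and Corollary \ref{cor:mirkin}}
\begin{proof}
Let $p_e$ be the fraction of draws that cut $e$, and put $q_e=\min(p_e,1-p_e)$ and $Z=\sum_eq_e$. Call $e$ positive if $p_e\leq1/2$, and negative otherwise. Then
\[
R(P)=Z+Y(P),
\]
where $Y(P)$ is the sum of the weights $1-2q_e$ over the cut positive edges and the uncut negative edges. Minimizing $Y$ is weighted correlation clustering on $G$. Contiguity is no restriction here, since splitting clusters into connected components does not change the cut set. Write $Y^*=\min Y$.

\medskip
\noindent\textit{From multicut to summaries.}
We use the reduction of \citet{demaine2006}. Replace a positive edge $e=uv$ by $m(1-2q_e)$ parallel copies. Replace a negative edge $e=uv$ by that many edges from $u$ to a new vertex $v_e$, and require $v_e$ to be disconnected from $v$. A partition $P$ gives a multicut of size $mY(P)$. Conversely, the components left by a multicut of size $a$ give a partition with $mY\leq a$. An $\alpha$-approximate multicut thus gives a partition with $Y\leq\alpha Y^*$.

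Each $q_e$ is zero or at least $1/m$. Hence $m^{-1}\sum_iY(Q_i)=\sum_eq_e(1-2q_e)\leq\beta Z$. Put $\lambda=(1+\beta)/(\alpha+\beta)\in(0,1]$. The better of the partition above and the best draw has risk at most
\begin{equation}\label{eq:mix}
Z+\lambda\alpha Y^*+(1-\lambda)\beta Z=\rho(Z+Y^*)=\rho R^*.
\end{equation}

\medskip
\noindent\textit{From summaries to multicut.}
Let $H$ be a multicut instance, without loops, with optimum $a^*$. Let $F$ be a multicut of size $a$. After discarding unnecessary edges, we may assume that $F$ is exactly the set of edges between different components of $H-F$. Build a simple graph $G$ as follows. Replace each edge in $F$ by $m$ internally disjoint paths of length $m$, and each other edge by $m-2$ such paths. Join each pair that must be disconnected by $4m|E(H)|+1$ new paths of length two. Let $Q_i$ be the partition into components obtained by deleting the $i$th edge of every path that replaces an edge of $F$, and the second edge of every path of length two. Its cut set is exactly the set of deleted edges.

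For $P\in\Pi_G(V)$, let $F(P)$ be the set of edges of $H$ whose endpoints lie in different clusters. A path replacing an edge of $F$ contributes $1+\beta j$ to $R(P)$ if $j$ of its edges are cut. A path replacing any other edge contributes $j$. A path of length two contributes $1$ if its endpoints share a cluster. Since $m\beta=m-2$,
\[
R(P)\geq m\{a+\beta|F(P)|\}.
\]
Given an optimal multicut, cut one edge on each path that replaces one of its edges, and the second edge of each path of length two. This shows that $R^*\leq m(a+\beta a^*)\leq2m|E(H)|$.

A $\rho$-approximate summary $P$ has risk at most $4m|E(H)|$. It must therefore separate every required pair, so $F(P)$ is a multicut. If $a>\alpha a^*$, then
\[
a+\beta|F(P)|\leq\rho(a+\beta a^*)<\rho(1+\beta/\alpha)a=(1+\beta)a,
\]
and hence $|F(P)|<a$. Start from $F=E(H)$ and repeat while the size decreases. After at most $|E(H)|+1$ rounds we hold an $\alpha$-approximate multicut. This proves Theorem~\ref{thm:mirkin}.

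\medskip
\noindent\textit{The corollary.}
A minor-closed class that omits some graph excludes $K_{r,r}$ as a minor for some $r$. On such graphs weighted correlation clustering has a polynomial-time $O(r^3)$-approximation \citep{demaine2006}. The bound \eqref{eq:mix} needs only a partition with $Y\leq\alpha Y^*$, so it gives a factor at most $2\alpha/(\alpha+1)<2$ for all $m\geq3$. For $m\leq2$, the best draw is optimal by \eqref{eq:best}. On planar graphs, weighted correlation clustering has a polynomial-time approximation scheme \citep{klein2015}. Since $Z\geq0$, this completes part (i).

Every $\rho\in[1,2-2/m)$ arises in Theorem~\ref{thm:mirkin} from the finite value $\alpha=\rho\beta/(1+\beta-\rho)$. Under the Unique Games Conjecture, multicut is NP-hard to approximate within every constant factor \citep{chawla2006}; edge weights can be replaced by parallel edges with a constant loss by the usual rounding. This proves part (ii).
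\end{proof}

\end{document}
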